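# K-user Interference Channels with Generalized Feedback: Non-Signaling Capacity Region for Connected or Deterministic Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tuninetti's chain outer bound for the $K$-user interference channel has extensions to channels with generalized feedback and to networks with many messages. This paper asks whether bounds of this form are the exact capacity of some communication problem. We show that a chain bound, minimized over suitable couplings of the outputs, is achievable on every discrete memoryless network whose nodes share a non-signaling box. It is the assisted capacity region if the nodes that both transmit and receive satisfy any one of three conditions: each reaches every destination; of any two, one reaches the other; or their outputs are deterministic. This covers connected interference channels with generalized feedback and all noiseless wired networks with any number of flows.

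In Gaussian noise we find the assisted capacity region of the interference channel without feedback and, under a connectivity condition and for nonsingular noise, with output feedback. Under an input covariance constraint, Tuninetti's correspondence between channel matrices and noise covariances describes exactly when treating interference as noise is sum-rate optimal on a connected channel.

## I. Introduction

The capacity of networks that combine interference with feedback or relaying is known in very few cases. The network considered here has $N$ nodes, finite alphabets $\mathcal X_j,\mathcal Y_j$, and a memoryless channel $W(y|x)$. An alphabet may have a single letter. A node for which both alphabets have more than one letter is a *transceiver*.

There are $K$ independent uniform messages. Message $i$ takes $M_i$ values, originates at node $s_i$, and is wanted by one or more other nodes, its destinations. The main example is the $K$-user interference channel ($K$-IFC) with generalized feedback, where transmitter $k$ sends $X_k$ and observes $G_k$, and receiver $k$ observes $Y_k$.

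A *non-signaling (NS) box* is a conditional distribution $B(a|b)$ with finitely many ports. Port $p$ accepts an input $b_p$ and returns an output $a_p$, both from finite sets, and $\sum_{a_p}B(a|b)$ does not depend on $b_p$. Such a box cannot carry information by itself.

In an *NS-assisted code*, each port belongs to one node and is used once, at a time fixed by the code. The channel inputs, port inputs and estimates of a node are functions of its messages and of the channel and port outputs it has already seen. Messages, port outputs and channel outputs have joint law

$$
\frac{B(a|b)}{M_1\cdots M_K}\prod_t W(y_t|x_t). \tag{1}
$$

The *NS capacity region* is the closure of the set of rates achievable with vanishing error probability. Logarithms are natural, and $R(\mathcal S)=\sum_{i\in\mathcal S}R_i$.

*We ask what the outer bound of [1], and in particular its extension to generalized feedback, measures exactly. In a sharpened form, it measures the NS capacity region.*

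### A. Past Work

Tuninetti [1] gave two outer bounds for the $K$-IFC. The first, which we call the *chain bound*, extends a bound of Kramer [2]. It orders the users and gives each receiver the inputs and outputs of the earlier users. As in Sato [3], it may be minimized over channels with the same marginals. The second bound extends that of Etkin, Tse and Wang [4]. Remark 7 of [1] proposes a version for generalized feedback; see [5] for two users. For the two-user Gaussian channel with output feedback, Suh and Tse [6] showed that a bound of chain form is within two bits of capacity.

Chain bounds for multi-hop networks include the generalized network sharing bound [7], the generalized cut-set bound [8], and the directed cut-set bound of Kamath and Kim [9]. Without assistance they are not tight in general.

NS assistance does not increase point-to-point capacity [10]. It does help on interference channels [11], [12], multiple access channels [13], and broadcast channels [14]. The closest results to ours are by Yao and Jafar, who determined the NS capacity regions of the broadcast channel [15] and the multiple access channel [16]. Neither model has a transceiver. With transceivers, inputs depend on past outputs, flows can relay one another, and changing the coupling of the outputs can change the distribution of the inputs.

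We borrow several ideas:

- A box that draws a random codeword and releases the message after a typicality test comes from [10] and from the authentication scheme of [17].
- Our converse is a hypothesis test in the style of [18]. The same-marginals property for NS-assisted broadcast is in [14].
- The rounding lemma in the Appendix is related to work on sub-non-signaling strategies [19], [20].
- Reducing time-varying cuts to fixed ones resembles the unfolding argument of [21].

### B. Contributions and Paper Organization

1. Section II gives a single-letter achievable region for every network and every set of messages, and proves that it is the NS capacity region under each of three conditions. We specialize it to the $K$-IFC with generalized feedback and to wired networks.
2. Section III treats the Gaussian $K$-IFC with and without output feedback. It gives an operational meaning to the correspondence between channel matrices and noise covariances in [1, Th. 2].

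Section IV concludes. The longer proofs are in the Appendix.

## II. Main Result

Call a set $\mathcal U$ of nodes *closed* if $W(y_{\mathcal U}|x)$ depends on $x$ only through $x_{\mathcal U}$. Intersections of closed sets are closed, so each node $j$ lies in a smallest closed set $\mathcal U_j$. We say that $k$ *reaches* $j$ if $k\in\mathcal U_j$. This relation is transitive. The Appendix shows that such a $k$ can send a bit reliably to $j$ without assistance.

A set $\mathcal U$ is *ancestral* if $\mathcal U_j\subseteq\mathcal U$ for all $j\in\mathcal U$. Its set of *couplings* $\mathcal V_{\mathcal U}$ consists of the channels $V(y_{\mathcal U}|x_{\mathcal U})$ such that

$$
V(y_{\mathcal U_j}|x_{\mathcal U})=W(y_{\mathcal U_j}|x_{\mathcal U_j})\quad\text{for all }j\in\mathcal U.
$$

For an ordered partition $\mathcal A=(A_1,A_2,\ldots)$ of $\mathcal U$, write $A_{<c}=A_1\cup\dots\cup A_{c-1}$. Let $\mathcal S(\mathcal A)$ be the set of messages whose source lies in some class and which have a destination in a strictly earlier class. For $X\sim P$ and channel $V$, define

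$$
\begin{aligned}
\Phi_{\mathcal A}(P,V)&=\sum_c I(X_{A_c};Y_{A_{<c}}\,|\,X_{A_{<c}})\\
&=\sum_c I(X_{\mathcal U};Y_{A_c}\,|\,X_{A_{\le c}},Y_{A_{<c}}).
\end{aligned}\tag{2}
$$

The two forms agree by the chain rule and an exchange of sums, as in [1].

**Theorem 1.** *Let*

$$
\mathcal R=\bigcup_P\ \bigcap_{\mathcal U,\mathcal A}\Big\{R\in\mathbb R_+^K:\ R(\mathcal S(\mathcal A))\le\min_{V\in\mathcal V_{\mathcal U}}\Phi_{\mathcal A}(P,V)\Big\}, \tag{3}
$$

*where $P$ ranges over all joint input distributions, $\mathcal U$ over ancestral sets, and $\mathcal A$ over ordered partitions of $\mathcal U$.*

*(a) On every discrete memoryless network, $\mathcal R$ is contained in the NS capacity region.*

*(b) $\mathcal R$ equals the NS capacity region if at least one of the following holds:*

- *(C1) every transceiver reaches every destination;*
- *(C2) of any two transceivers, one reaches the other;*
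- *(C3) the output of every transceiver is a deterministic function of the channel inputs.*

*(c) Suppose the nodes may also broadcast $o(n)$ public bits, on a fixed schedule, during $n$ channel uses. Then on every discrete memoryless network the NS capacity region is (3) restricted to $\mathcal U=[1:N]$ and $V=W$.*

*Proof.* See the Appendix. The box draws all codewords jointly, independently of the messages. It releases a node's next codeword, and finally its messages, only if the outputs entered by the nodes that reach it are typical. Such a box would signal. Short keys sent over the network make the signaling weak, and the bounds in (3) allow it to be removed at small cost. ∎

**Corollary 2.** *Consider a $K$-IFC with generalized feedback in which every transmitter reaches every receiver, or any $K$-IFC without feedback. Its NS capacity region is the union over $P$ of the rates satisfying*

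$$
R(\mathcal S)\le\min_V\sum_c I\big(X_{B_c};\,G_{B_{<c}},Y_{\mathcal S\cap B_{\le c}}\,\big|\,X_{B_{<c}}\big) \tag{4}
$$

*for all $\mathcal S\subseteq[1:K]$ and all ordered partitions $(B_1,B_2,\ldots)$ of $[1:K]$. Here $V$ preserves the law of $(G_1,\ldots,G_K,Y_k)$ given $X$ for each $k$.*

*Proof.* Condition (C1) holds. Let $\mathcal U$ be ancestral and contain a receiver. Extend $V\in\mathcal V_{\mathcal U}$ by drawing the missing receiver outputs conditionally independently given $(X,G)$, and append the missing nodes as a last class. This leaves $\Phi$ unchanged, so only $\mathcal U=[1:N]$ matters.

A partition $\mathcal A$ induces a partition $(B_c)$ of the transmitters. With $\mathcal S=\mathcal S(\mathcal A)$, the sum in (4) results from dropping outputs in the first form of (2), so it is at most $\Phi_{\mathcal A}$. Conversely, (4) arises by placing the receivers of $\mathcal S\cap B_c$ just before $B_c$ and all other receivers last. ∎

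**Corollary 3.** *In any network of noiseless directed links with finite alphabets, $R$ lies in the NS capacity region if and only if the following holds for every ordered partition $\mathcal A$ of the nodes: $R(\mathcal S(\mathcal A))$ is at most the total capacity of the links that point from a later class to an earlier one.*

*Proof.* Condition (C3) holds and the only coupling is $W$. As above, only $\mathcal U=[1:N]$ matters. The second form of (2) is at most the stated capacity. Independent uniform link inputs give equality for all $\mathcal A$ at once. ∎

Some remarks follow.

1. For $\mathcal S=[1:K]$ and singleton classes, (4) is the bound proposed in [1, Remark 7], except that the latter also places $G_k$ in the term of $X_k$. The exact region omits that signal and allows classes with several transmitters. It also retains the feedback signals of users outside $\mathcal S$, who can act as relays.

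2. Without feedback, splitting classes into singletons can only lower (4). By the second form of (2), so can moving the users outside $\mathcal S$ to the front. What remains is [1, eq. (1a)], with dependent inputs and the worst coupling.

3. For $K=2$, (4) consists of the following bounds and their mirror images, each minimized over $V$:

$$
\begin{aligned}
R_1&\le\min\{I(X_1,X_2;Y_1),\ I(X_1;Y_1,G_2|X_2)\},\\
R_1+R_2&\le I(X_1,X_2;Y_1)+I(X_2;Y_2,G_1|X_1,Y_1),\\
R_1+R_2&\le I(X_1,X_2;Y_1,Y_2).
\end{aligned}\tag{5}
$$

4. The second bound of [1], eq. (1b), fails under NS assistance. Let $X_k=(u_k,v_k)$ be pairs of bits, with $Y_1=(u_1,v_1\oplus u_2)$ and $Y_2=(u_2,v_2\oplus u_1)$. That bound gives $R_1+R_2\le H(Y_1|u_1)+H(Y_2|u_2)\le2$ bits. Corollary 2 with uniform inputs gives $3/2$ bits per user.

5. The region in Theorem 1(c) is the directed cut-set bound of [9]. No public bits are needed to attain it if all nodes reach one another or if the network is deterministic. For a two-way channel, either (C2) holds or both rates are zero. Hence Shannon's outer bound [22] is always its NS capacity region.

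6. For multiple unicast, the condition in Corollary 3 is the generalized network sharing bound [7]. For example, model index coding as a wired network with one bottleneck of capacity $c$ and all other links large. The condition then reads $R(\mathcal S)\le c$ for each $\mathcal S$ that is acyclic in the side-information graph. On the five-cycle the symmetric rate is $c/2$, compared with $2c/5$ without assistance [23].

## III. Gaussian Channels

We give the model and its NS capacity region in Subsection A, treat Z-like channels in Subsection B, and turn to other channels in Subsection C.

### A. The Gaussian Channel Model

As in [1], let $Y=\mathbf HX+Z$ with complex gains, $h_{kk}>0$, and $Z\sim\mathcal{CN}(0,\mathbf\Sigma)$, where $\mathbf\Sigma$ has unit diagonal. Boxes still have finite alphabets, and the nodes use measurable functions. We consider two settings.

- **(NF)** There is no feedback.
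- **(FB)** Transmitter $k$ observes $G_k=Y_k$, and $\mathbf\Sigma\succ0$. Of any two users, one interferes with the other, directly or through a directed path of nonzero gains.

Let $\mathbf C_n=\frac1n\sum_t\mathbb E[X_tX_t^H]$. The *power constraint* bounds the diagonal entries of $\mathbf C_n$ by one. The *covariance constraint* is $\mathbf C_n\preceq\mathbf I$. For unassisted codes without feedback the two give the same capacity, because the inputs are independent and can be centered.

Write $\Phi_{\mathcal A}(\mathbf C,\mathbf\Sigma)$ for (2) with $X\sim\mathcal{CN}(0,\mathbf C)$, where $\mathcal A$ partitions all $2K$ nodes.

**Theorem 4.** *In setting (FB), the NS capacity region under the power constraint is*

$$
\bigcup_{\mathbf C\succeq0,\ C_{kk}\le1}\ \bigcap_{\mathcal A}\big\{R\in\mathbb R_+^K:\ R(\mathcal S(\mathcal A))\le\Phi_{\mathcal A}(\mathbf C,\mathbf\Sigma)\big\}.
$$

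*In setting (NF), each bound is replaced by its infimum over $\mathbf\Sigma\succ0$ with unit diagonal. For $\mathbf C\succ0$ this infimum equals the minimum over $\mathbf\Sigma\succeq0$ with unit diagonal. Under the covariance constraint, both statements hold with $\mathbf C=\mathbf I$.*

*Proof.* See the Appendix. ∎

### B. Sum-capacity of Z-like Channels

Treating interference as noise achieves the rates

$$
r_k=\log\Big(1+\frac{h_{kk}^2}{1+\sum_{j\ne k}|h_{kj}|^2}\Big).
$$

For upper triangular $\mathbf H$, let $\mathbf\Sigma(\mathbf H)$ be the Hermitian matrix with unit diagonal and

$$
\Sigma(\mathbf H)_{ik}=\frac{h_{ik}}{h_{kk}}\Big(1+\sum_{j>k}|h_{kj}|^2\Big)-\sum_{j>k}h_{ij}h_{kj}^*,\qquad i<k. \tag{6}
$$

This is the correspondence of [1, Th. 2], solved for the noise covariance. There, $\mathbf\Sigma(\mathbf H)\succeq0$ is shown to be sufficient for $\sum_kr_k$ to be the unassisted sum-capacity.

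**Theorem 5.** *Impose the covariance constraint, and assume that the users do not split into two groups with no interference between them. The NS sum-capacity equals $\sum_kr_k$ if and only if the users can be ordered so that $\mathbf H$ is upper triangular and*

- *in setting (NF), $\mathbf\Sigma(\mathbf H)\succeq0$;*
- *in setting (FB), $\mathbf\Sigma(\mathbf H)=\mathbf\Sigma$.*

*Proof.* By Theorem 4 the region is the polytope with constraints $R(\mathcal S(\mathcal A))\le\Phi_{\mathcal A}(\mathbf I,\mathbf\Sigma_{\mathcal A})$. Here $\mathbf\Sigma_{\mathcal A}$ is the true covariance in (FB) and a minimizer in (NF).

Fix $\mathcal A$ and a linear order $\prec$ of the transmitters that refines it. Let $Y^{(k)}$ collect the outputs of the classes before that of transmitter $k$. Then

$$
\Phi_{\mathcal A}=\sum_kI(X_k;Y^{(k)}|X_{\prec k}).
$$

For $k\in\mathcal S(\mathcal A)$, the collection $Y^{(k)}$ contains $Y_k$, so

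$$
I(X_k;Y^{(k)}|X_{\prec k})\ge I(X_k;Y_k|X_{\prec k})\ge r_k. \tag{7}
$$

Suppose the constraint is tight at $r$. Let $k\in\mathcal S(\mathcal A)$ and $h_{kj}\ne0$ with $j\ne k$. Equality on the right of (7) forces $k\prec j$. Then $Y^{(j)}$ contains $Y_k$, so the term of $j$ is positive. Tightness therefore forces $j\in\mathcal S(\mathcal A)$.

Now suppose $r$ maximizes the sum-rate. All $r_k$ are positive, so linear programming duality gives nonnegative weights on the tight constraints under which each user has total weight one. If $h_{kj}\ne0$, every set of positive weight that contains $k$ also contains $j$. Since both users have weight one, such a set contains both or neither. By connectivity, some tight constraint has $\mathcal S(\mathcal A)=[1:K]$.

In the order $\prec$ of that constraint, $\mathbf H$ is upper triangular and $Y^{(k)}$ contains $Y_1,\ldots,Y_k$. Equality on the left of (7) implies that, for $i<k$, the covariance of $Y_i$ and $X_k$ given $(X_{<k},Y_k)$ vanishes:

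$$
h_{ik}-\Big((\mathbf\Sigma_{\mathcal A})_{ik}+\sum_{j\ge k}h_{ij}h_{kj}^*\Big)\frac{h_{kk}}{1+\sum_{j\ge k}|h_{kj}|^2}=0.
$$

This says $\mathbf\Sigma_{\mathcal A}=\mathbf\Sigma(\mathbf H)$.

Conversely, order the nodes as receiver 1, transmitter 1, receiver 2, and so on. With noise covariance $\mathbf\Sigma(\mathbf H)$, both inequalities in (7) are equalities, so $\Phi_{\mathcal A}=\sum_kr_k$. ∎

Consider a Z-like channel with $\mathbf\Sigma(\mathbf H)\succ0$ and the connectivity of (FB). Under the covariance constraint, $\mathbf\Sigma(\mathbf H)$ is then the only nonsingular noise covariance at which output feedback does not raise the NS sum-capacity.

### C. Capacity of Non-Z Channels

Under the assumptions of Theorem 5, the NS sum-capacity exceeds $\sum_kr_k$ whenever the interference graph has a directed cycle, however weak the gains. For two users with feedback, the whole region is explicit.

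**Corollary 6.** *Let $K=2$, with positive gains, $\mathbf\Sigma=\mathbf I$, output feedback and the power constraint. The NS capacity region is the union over $\rho\in[0,1]$ of the rates satisfying*

$$
\begin{aligned}
R_1&\le\log(1+h_{11}^2+h_{12}^2+2\rho h_{11}h_{12}),\\
R_1&\le\log\big(1+(1-\rho^2)(h_{11}^2+h_{21}^2)\big),\\
R_1+R_2&\le\log(1+h_{11}^2+h_{12}^2+2\rho h_{11}h_{12})+\log\Big(1+\frac{(1-\rho^2)h_{22}^2}{1+(1-\rho^2)h_{12}^2}\Big),
\end{aligned}
$$

*and the same bounds with the indices exchanged.*

*Proof.* The partitions in Theorem 4 reduce to (5), as in the proof of Corollary 2. With $G_k=Y_k$, the last line of (5) is redundant. The other bounds do not decrease if the diagonal of $\mathbf C$ is raised to one and $C_{12}$ is replaced by $\rho=|C_{12}|$. Evaluating them gives the claim. ∎

This is the outer bound of Suh and Tse [6], which is therefore exact under NS assistance.

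## IV. Conclusions

Chain bounds are the exact NS capacity regions of connected and of deterministic networks, in the sense of (C1)–(C3), with any number of flows. For networks that satisfy none of these conditions and have no public channel, we have proved only achievability. There, a change of coupling may change the joint law of the inputs, and we do not know whether codes can exploit this.

## Appendix

**A rounding lemma.** Let $f(a|b)$ be a real function on $\nu$ ports. It is *NS at port $p$* if $\sum_{a_p}f$ does not depend on $b_p$. If it is NS at every port, its *mass* $\sum_af(a|b)$ does not depend on $b$.

For $g\ge0$, put $\Gamma_pg=\max_{b_p}\sum_{a_p}g$. The *value* of $g$ in an order $\sigma$ of the ports is $\Gamma_{\sigma_1}\cdots\Gamma_{\sigma_\nu}g$. By backward induction, this is the maximum of $\sum_ag(a|b(a))$ over *strategies*, which choose each port input as a function of the outputs of the ports earlier in $\sigma$.

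**Lemma 7.** *There is a constant $c_\nu$, depending only on $\nu$, with the following property. Let $v\ge0$, and suppose that $|f|$ has value at most $v$ in every order that ends with a port at which $f$ is not NS. Then for any input $b^0$ there is an NS function $\bar f\ge f$ of mass at most $\sum_af(a|b^0)+c_\nu v$.*

*Proof.* We use induction on $\nu$, with $c_0=0$. Let $u_p$ be the reciprocal of the output alphabet size of port $p$, and define

$$
\Delta_pf=u_p\sum_{a_p}\big(f-f|_{b_p=b^0_p}\big).
$$

These operators commute, and $\Delta_pf=0$ if $f$ is NS at $p$. The function $f'=\prod_p(1-\Delta_p)f$ is NS and agrees with $f$ at $b^0$. Expanding the product gives

$$
f\le f'+\sum_J\Big|\prod_{p\in J}\Delta_pf\Big|,
$$

where $J$ ranges over the nonempty sets of ports at each of which $f$ is not NS.

Since $|\Delta_pg|\le2u_p\Gamma_p|g|$, the term of $J$ is at most $2^{|J|}u_Jg_J$. Here $u_J=\prod_{p\in J}u_p$, and $g_J$ results from applying the $\Gamma_p$, $p\in J$, to $|f|$ in some order. The function $g_J$ on the remaining ports has value at most $v$ in every order. By induction it lies below an NS function $\bar g_J$ of mass at most $(1+c_{\nu-|J|})v$. Take

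$$
\bar f=f'+\sum_J2^{|J|}u_J\bar g_J,\qquad c_\nu=3^\nu(1+c_{\nu-1}).\qquad∎
$$

**Proof of Theorem 1(a).**

*Step 1: short messages.* Fix $j$. Let $\mathcal J$ consist of $j$ and all nodes that can send a bit to $j$, without assistance, with arbitrarily small error.

Suppose $\mathcal J$ is not closed. Then two input vectors that differ only at some $k\notin\mathcal J$ give different laws of $Y_{\mathcal J}$. Node $k$ chooses one of the two, and the network repeats it many times. The nodes of $\mathcal J$ then report their observations to $j$, which identifies the choice. So $k\in\mathcal J$, a contradiction. Hence $\mathcal U_j\subseteq\mathcal J$.

*Step 2: parameters.* Take $R\in\mathcal R$, with input distribution $P$. Delete the messages of rate zero and multiply the other rates by a constant below one. For some $\gamma>0$, every bound with $\mathcal S(\mathcal A)\ne\emptyset$ now has slack at least $2\gamma$. The partition $(\mathcal U_d,\mathcal U_d^c)$ has $\Phi=0$ under $W$, so every remaining source reaches its destinations.

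By compactness and continuity, there is $\eta>0$ with the following property. Let $\mathcal U$ be ancestral, and let $T$ be a law of $(X_{\mathcal U},Y_{\mathcal U})$. If for each $j\in\mathcal U$ its marginal on $(X_{\mathcal U},Y_{\mathcal U_j})$ is within $\eta$ of that of $P\times W$ in total variation, then

$$
\Phi_{\mathcal A}(T)\ge R(\mathcal S(\mathcal A))+\gamma\quad\text{whenever }\mathcal S(\mathcal A)\ne\emptyset. \tag{8}
$$

Fix $\epsilon>0$ and a number of blocks $L>N^2$. Put $\nu=2N(L+1)$ and fix an integer $\kappa\ge4^\nu c_\nu/\epsilon$. For block length $n$, set

$$
M_i=\lfloor e^{n(L-N^2)R_i}\rfloor,\qquad\Lambda=\kappa M_1\cdots M_K.
$$

*Step 3: an ideal box.* The ideal box $B^0$ draws hidden independent blocks $\bar x^1,\ldots,\bar x^L\sim P^n$. For each node $j$ and each $\ell\in[0:L]$ it has two ports.

The *entry port* $E_{j,\ell}$ accepts the messages of $j$ if $\ell=0$, and a block $y_j^\ell\in\mathcal Y_j^n$ otherwise. It returns a fresh uniform *tag*, consisting of a key in $[1:\kappa]$ and a password in $[1:\Lambda]$.

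The *release port* $D_{j,\ell}$ accepts a list of keys and passwords. Its test passes if all of the following hold:

- the list gives correctly the passwords of $E_{j,0},\ldots,E_{j,\ell}$;
- it gives correctly the keys of all $E_{k,\ell'}$ with $k\in\mathcal U_j$ and $\ell'\le\ell$;
- for $1\le\ell'\le\ell$, the type of $(\bar x^{\ell'},y^{\ell'}_{\mathcal U_j})$ is within $\eta$ of the law of $(X,Y_{\mathcal U_j})$ under $P\times W$.

If the test fails, the port returns $\perp$. Otherwise it returns $\bar x_j^{\ell+1}$ if $\ell<L$, and the entered values of the messages wanted by $j$ if $\ell=L$.

The code runs in stages $\ell=0,\ldots,L$. In each stage the nodes use their entry ports, exchange keys by Step 1, and use their release ports. If $\ell<L$, they then transmit the released blocks, sending a fixed block in place of $\perp$. Passwords never leave their node.

The key exchanges have total error probability at most $\epsilon$ and a length independent of $n$. By the law of large numbers, with $B^0$ all tests pass with probability at least $1-2\epsilon$ for large $n$.

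*Step 4: expansion.* For a release port $r$, let $\theta_r$ be the indicator of its test and $z_r$ the value it returns on passing. Its output law is $\delta_\perp+\theta_r(\delta_{z_r}-\delta_\perp)$. Hence $B^0=\sum_{\mathcal P}f_{\mathcal P}$, summed over sets $\mathcal P$ of release ports, with

$$
f_{\mathcal P}=\Pr[\text{tags}]\ \mathbb E_{\bar x}\Big[\prod_{r\in\mathcal P}\theta_r(\delta_{z_r}-\delta_\perp)(a_r)\Big]\prod_{r\notin\mathcal P}\delta_\perp(a_r).
$$

Let $\ell_k$ be the largest $\ell$ such that $D_{j,\ell}\in\mathcal P$ for some $j$ with $k\in\mathcal U_j$, and let $\ell_k=-1$ if there is none. Call $E_{k,\ell}$ *checked* if $\ell\le\ell_k$.

The function $f_{\mathcal P}$ sums to zero over $a_r$ for $r\in\mathcal P$. It does not depend on the inputs of the other release ports or of unchecked entry ports. So it can fail to be NS only at checked entry ports. Moreover, $|f_{\mathcal P}|\le\sum_{\mathcal P'\subseteq\mathcal P}f_{\mathcal P,\mathcal P'}$, where

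$$
f_{\mathcal P,\mathcal P'}=\Pr[\text{tags}]\ \mathbb E_{\bar x}\Big[\prod_{r\in\mathcal P}\theta_r\prod_{r\in\mathcal P'}\delta_{z_r}(a_r)\Big]\prod_{r\notin\mathcal P'}\delta_\perp(a_r).
$$

*Step 5: the values are small.* We show that, for large $n$, $f_{\mathcal P,\mathcal P'}$ has value at most $1/\kappa$ in every order $\sigma$ that ends with a checked entry port.

Fix $\sigma$ and a strategy. Let $\mathcal S$ be the set of messages $i$ that have a destination $d$ such that $D_{d,L}\in\mathcal P'$ and $D_{d,L}$ precedes $E_{s_i,0}$.

Split the sum that defines the value according to the entered messages $m_{\mathcal S}$. Given $m_{\mathcal S}$, each port $D_{d,L}\in\mathcal P'$ has only one output that can contribute, because each message it returns either lies in $\mathcal S$ or has already been entered. Substitute these outputs into the strategy. Its inputs then depend only on earlier tags and on the blocks $\bar x_j^{\ell+1}$ returned by earlier ports of $\mathcal P'$. Therefore

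$$
\text{value}\le\Big(\prod_{i\in\mathcal S}M_i\Big)\max\Pr[\text{all tests in }\mathcal P\text{ pass}], \tag{9}
$$

where the maximum is over strategies of this restricted kind. There are three cases.

*Case 1: $\mathcal S=\emptyset$.* Some test in $\mathcal P$ requires the key of the last port, which is independent of all inputs. So (9) is at most $1/\kappa$.

*Case 2: some $D_{j,\ell}\in\mathcal P$ precedes one of $E_{j,0},\ldots,E_{j,\ell}$.* A password must be guessed, so (9) is at most $M_1\cdots M_K/\Lambda=1/\kappa$.

*Case 3: neither of the above.* Cut $\sigma$ just before each of the $N$ ports $E_{j,0}$, and number the segments $0,\ldots,N$. Let $\tau_{j,\ell}\in[1:N]$ be the last segment that contains one of $E_{j,0},\ldots,E_{j,\ell}$. It is nondecreasing in $\ell$.

Call a block $\ell\in[1:L]$ *good* if, for all $j$,

$$
\tau_{j,\ell-1}=\tau_{j,\ell}\quad\text{and}\quad\ell_j\ne\ell-1.
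$$

Each node spoils at most $N$ blocks, so at least $L-N^2$ blocks are good. For good $\ell$, the set $\mathcal U^\ell=\{j:\ell_j\ge\ell\}$ is ancestral. Let $\mathcal A^\ell$ be its partition into the classes $A_c^\ell=\{j\in\mathcal U^\ell:\tau_{j,\ell}=c\}$, some possibly empty.

If $i\in\mathcal S$ with destination $d$ as above, then $d$ and $s_i$ lie in $\mathcal U_d\subseteq\mathcal U^\ell$. All entry ports of $d$ precede $D_{d,L}$, which precedes $E_{s_i,0}$. Thus $\tau_{d,\ell}<\tau_{s_i,\ell}$, and

$$
\mathcal S\subseteq\mathcal S(\mathcal A^\ell). \tag{10}
$$

Let $\mathcal G_c$ be generated by all tags, all blocks $\bar x^\ell$ that are not good, and $\bar x^\ell_{A^\ell_{\le c}}$ for all good $\ell$. Suppose $\ell$ is good and $D_{j,\ell-1}\in\mathcal P'$. Then $\ell_j\ge\ell-1$, so goodness gives $j\in\mathcal U^\ell$. Also, this port lies in segment $\tau_{j,\ell-1}=\tau_{j,\ell}$ or later.

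It follows that all inputs in segments up to $c$ are $\mathcal G_c$-measurable. In particular, $y^\ell_{A^\ell_{<c}}$ is $\mathcal G_{c-1}$-measurable. Given $\mathcal G_{c-1}$, the blocks $\bar x^\ell_{A^\ell_c}$ for good $\ell$ are independent, each with law $P^n(\cdot\,|\bar x^\ell_{A^\ell_{<c}})$.

We use a standard bound from the method of types [24]. For fixed sequences $(u,y)$, a sequence $x\sim P^n(\cdot|u)$ gives $(u,x,y)$ the joint type $T$ with probability at most $e^{-nI_T(X;Y|U)}$. Apply this for $c=1,\ldots,N$ in turn. The probability that $(\bar x^\ell_{\mathcal U^\ell},y^\ell_{\mathcal U^\ell})$ has a prescribed type $T_\ell$ in every good block is at most

$$
\exp\Big(-n\sum_{\ell\text{ good}}\Phi_{\mathcal A^\ell}(T_\ell)\Big).
$$

If the tests in $\mathcal P$ pass, each $T_\ell$ satisfies (8). Summing over types and using (10), we find that (9) is at most

$$
(n+1)^{L|\mathcal X||\mathcal Y|}\,e^{-n(L-N^2)\gamma},
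$$

where $\mathcal X,\mathcal Y$ are the product alphabets. This is below $1/\kappa$ for large $n$.

*Step 6: rounding.* Apply Lemma 7 to each $f_{\mathcal P}$, with $v=2^\nu/\kappa$ and a common $b^0$. The sum of the resulting functions is NS, is at least $B^0\ge0$, and has mass at most $1+4^\nu c_\nu/\kappa\le1+\epsilon$. Dividing by the mass gives an NS box

$$
B\ge B^0/(1+\epsilon).
$$

By (1), the code of Step 3 run with $B$ succeeds with probability at least $(1-2\epsilon)/(1+\epsilon)$. Its rates tend to $(1-N^2/L)R_i$ as $n\to\infty$. Since $\epsilon$ and $L$ are arbitrary, (a) follows.

The runs with $B$ and $B^0$ differ by at most $\epsilon$ in total variation. So the time-averaged input distribution can also be made arbitrarily close to $P$. ∎

**Proof of Theorem 1(b).**

*Removing nodes.* Consider a code run on some channel $V$, and a set $\mathcal J$ of nodes such that $V(y_{\mathcal J}|x)$ depends only on $x_{\mathcal J}$. Factor the channel as $V(y_{\mathcal J}|x_{\mathcal J})V(y_{\mathcal J^c}|x,y_{\mathcal J})$.

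In (1), sum over the channel and port outputs of $\mathcal J^c$ in reverse time order. A channel output then occurs only in its own factor, which sums to one. A port output occurs only as an output of the box, and summing it removes the dependence on that port's input. What remains is (1) for the nodes of $\mathcal J$ alone, with the marginal box and channel. In particular, the variables of $\mathcal J$ are independent of the messages that originate outside $\mathcal J$.

*Changing the coupling.* Take a code of length $n$ with error probability $\epsilon_n$ and time-averaged input distribution $P_n$. Fix $\mathcal U$, a partition $\mathcal A$ with $\mathcal S(\mathcal A)\ne\emptyset$, and $V\in\mathcal V_{\mathcal U}$. Run the nodes of $\mathcal U$ on $V$ with the marginal box, and call the resulting law $\mathbb P$. Removing the nodes outside $\mathcal U_d$ shows that each destination $d\in\mathcal U$ keeps its error probability for the messages that originate in $\mathcal U$.

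Let $\mathcal F$ be the set of transceivers in $\mathcal U$. We claim that

$$
V(y_{\mathcal F}|x_{\mathcal U})=W(y_{\mathcal F}|x). \tag{11}
$$

Under (C1), $\mathcal F\subseteq\mathcal U_d$ for any destination $d\in\mathcal U$. Under (C2), $\mathcal F$ is empty or lies in $\mathcal U_j$ for some $j\in\mathcal F$. Under (C3), both sides are the same point mass. This proves (11).

By (11), in both networks we may remove all nodes except the transmitting nodes of $\mathcal U$, and the results agree. So the time-averaged law of $X_{\mathcal U}$ under $\mathbb P$ is the marginal of $P_n$.

*The test channel.* Using the conditional laws of $P_n\times V$, define

$$
Q(y_{\mathcal U}|x_{\mathcal U})=\prod_cQ_c(y_{A_c}\,|\,x_{A_{\le c}},y_{A_{<c}}).
$$

Let $\mathbb Q$ be the law of the same code run on $Q$. The box cancels in the likelihood ratio, so the second form of (2) gives

$$
D(\mathbb P\|\mathbb Q)=n\Phi_{\mathcal A}(P_n,V).
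$$

For each $i\in\mathcal S(\mathcal A)$, choose a destination in an earlier class than $s_i$. Let $\mathcal E$ be the event that all these estimates are correct. Under $Q$, the law of $Y_{A_{<c}}$ depends only on $x_{A_{<c}}$. Hence the messages that originate in $A_c$ are independent of all variables of the earlier classes. Conditioning class by class gives

$$
\mathbb Q(\mathcal E)=\prod_{i\in\mathcal S(\mathcal A)}M_i^{-1}.
$$

Since $\mathbb P(\mathcal E)\ge1-K\epsilon_n$, data processing gives

$$
(1-K\epsilon_n)\sum_{i\in\mathcal S(\mathcal A)}\log M_i\le n\Phi_{\mathcal A}(P_n,V)+\log2.
$$

The distribution $P_n$ does not depend on $(\mathcal U,\mathcal A,V)$. Passing to a subsequence along which it converges proves that the rates lie in $\mathcal R$. The same compactness argument shows that $\mathcal R$ is closed. ∎

**Proof of Theorem 1(c).** For achievability, replace every $\mathcal U_j$ by $[1:N]$ in the proof of (a) and send the keys publicly. Their total length does not depend on $n$. For the converse, take $\mathcal U=[1:N]$ and $V=W$, so that no change of coupling is needed. Under $\mathbb Q$, replace each received public bit by an independent uniform bit. This adds $o(n)$ to the divergence. ∎

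**Proof of Theorem 4.**

*Properties of $\Phi$.* In (FB), assign $Y_k$ to the earlier of the classes of transmitter $k$ and receiver $k$. This does not change (2). For $\mathbf\Sigma\succ0$,

$$
\Phi_{\mathcal A}=\sum_c\log\det\operatorname{Cov}(Y_{A_c}|X_{A_{\le c}},Y_{A_{<c}})-\log\det\mathbf\Sigma.
$$

A Gaussian conditional covariance is the minimum, over linear estimators, of error covariances that are linear in $(\mathbf C,\mathbf\Sigma)$. Hence $\Phi_{\mathcal A}$ is nondecreasing, concave and upper semicontinuous in $\mathbf C$.

For $\mathbf C\succ0$, the same observation applied to the first form of (2) shows that $\Phi_{\mathcal A}$ is convex and lower semicontinuous in $\mathbf\Sigma\succeq0$. Its minimum is therefore attained. Mixing a minimizer with $\mathbf I$ shows that the minimum equals the infimum over $\mathbf\Sigma\succ0$.

*Converse.* Repeat the proof of Theorem 1(b) with all nodes. In (FB) keep the true channel. In (NF) use any $\mathbf\Sigma\succ0$ with unit diagonal, which changes neither the input law nor the error probability of any receiver.

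Let $Q_c$ be the Gaussian conditional law for $(\mathbf C_n,\mathbf\Sigma)$. In (FB), copy $Y_k$ to the other node that observes it. The log-likelihood ratio is quadratic, so $D(\mathbb P\|\mathbb Q)=n\Phi_{\mathcal A}(\mathbf C_n,\mathbf\Sigma)$. Take a convergent subsequence of $\mathbf C_n$ and use upper semicontinuity. Under the covariance constraint, use monotonicity.

*Achievability.* By concavity, replacing $\mathbf C$ by $(1-\delta)\mathbf C+\delta\mathbf I/2$ loses at most a factor $1-\delta$. So assume that $\mathbf C\succ0$ and that it meets the constraint strictly.

Quantize each coordinate of $X\sim\mathcal{CN}(0,\mathbf C)$ to finitely many levels, including zero, so that $X^{(q)}\to X$ in mean square. Quantize the outputs by increasingly fine finite partitions that refine the four quadrants.

A nonzero gain $h_{kj}$ then makes the law of the quantized $Y_k$ depend on $x_j$. In (FB), the quantized network therefore satisfies (C2), and its only couplings are the marginals of the true channel. In (NF), its couplings preserve the law of each output given the inputs. In both settings only $\mathcal U=[1:N]$ matters, as in Corollary 2. Apply Theorem 1(a) to this network. The last sentence of its proof shows that the input constraint is met for large $q$.

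Fix $\mathcal A$ and a minimizing coupling for each $q$. The joint laws of quantized inputs and outputs are tight. In any weak limit, each pair $(X,Y_k)$ has its Gaussian law. So $Z=Y-\mathbf HX$ is uncorrelated with $X$ and has a covariance $\mathbf\Sigma'$ with unit diagonal. In (FB), $\mathbf\Sigma'=\mathbf\Sigma$.

Write each term of the first form of (2) as

$$
I(X_{A_c};X_{A_{<c}},Y_{A_{<c}})-I(X_{A_c};X_{A_{<c}}).
$$

The first part is lower semicontinuous under weak convergence. By data processing, the second part for quantized inputs is at most its finite Gaussian value. In the limit, $h(X_{A_c}|X_{A_{<c}},Y_{A_{<c}})$ is at most the entropy of a Gaussian vector with the error covariance of the best linear estimator.

The lower limit of the quantized bound along the subsequence is thus at least $\Phi_{\mathcal A}(\mathbf C,\mathbf\Sigma')$. There are finitely many partitions, so the stated region is achievable. ∎
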